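# Approximation Thresholds of the Survivable Multi-Level Fat Tree Problem in Steiner Degree and Arm Length

Claude

*Autonomous unpublished manuscript*

***Abstract*—The SURVIVABLE MULTI-LEVEL FAT TREE problem (SMFT) asks for the cheapest way to give every terminal of a hierarchical access network a backup route. Ngo, Nguyen and Xu approximated it within $2\Delta+2$ and within $\lceil L/2\rceil+1$. Here $\Delta$ is the largest number of Steiner neighbors of a terminal, and $L$ is the largest number of edges on a Steiner path between two terminals. We ask how much hardness each parameter really carries.**

**We give a polynomial-time algorithm with ratio $\Delta+2\sqrt{2\Delta}+2$, and show that ratio $\Delta-1-\epsilon$ is NP-hard for every fixed $\Delta\ge3$. We also give an $n^{O(L)}$-time algorithm with ratio $\ln\ln L+O(1)$, and show that ratio $(1-\epsilon)\ln\ln L$ is NP-hard for every fixed $L$ that is large enough in terms of $\epsilon$. Hence, unless P = NP, the best ratio is $(1+o(1))\Delta$ when only $\Delta$ is bounded, and $(1+o(1))\ln\ln L$ when only $L$ is bounded. Both hardness results hold with unit weights.**

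**Keywords:** Access networks, Survivability, Approximation thresholds, LP rounding, Set cover.

## I. INTRODUCTION

An access network is typically a tree hanging from a central office, so one broken link cuts off a whole subtree. Spare links can prevent this, but the equipment in the tree is too simple to route freely. A terminal that loses its uplink can only be helped by terminals at least as close to the office as itself. Xu, Anshelevich and Chiang [1] modeled the purchase of spare links as follows.

An instance of SMFT consists of a graph $G=(V,E)$ on $n$ nodes with non-negative rational edge weights $w$, a partition of $V$ into *terminals* $T$ and *Steiner nodes* $S$, and a tree $G_0=(T,E_0)$ in $G$ with root $r$. The *level* $l_t$ of a terminal is its depth in $G_0$. We seek a lightest set $A\subseteq E-E_0$ such that each terminal $t\ne r$ has a backup path to $r$ in $E_0\cup A$. This path must share no edge with the tree path of $t$, and must visit no terminal of level greater than $l_t$. We assume that the instance is feasible and write OPT for its optimum.

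An *arm* is a path in $G-E_0$ between two distinct terminals whose internal nodes are all Steiner nodes. An arm from $t$ to $u$ is a *$t$-arm* if $l_u\le l_t$. We use the problem only through the following characterization, due to Ngo, Nguyen and Xu.

**Proposition I.1** ([2, Proposition II.1])**.** *A set $A\subseteq E-E_0$ is feasible exactly when it contains a $t$-arm for each terminal $t\neq r$.*

Let $L$ be the largest number of edges on an arm, and let $\Delta$ be the largest number of Steiner neighbors of a terminal. In [2], a combinatorial algorithm called CAA is shown to have ratio $\min\{\lceil L/2\rceil+1,2\log_2 n\}$, and a primal-dual algorithm to have ratio $2\Delta+2$. The same paper proves hardness for one constant $c>1$. To our knowledge these are the best published bounds. They do not say whether the problem gets any harder as $\Delta$ or $L$ grows.

Nearby problems suggest different answers. The single-level version, terminal backup, is polynomial-time solvable [3], and Steiner tree augmentation without levels has a $(1.5+\epsilon)$-approximation [4]. On the other hand, priority Steiner tree is $\Omega(\log\log n)$-hard unless NP has slightly superpolynomial algorithms [5], and its natural LP has a logarithmic gap [6].

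We determine the dependence on each parameter, including the leading constant. Our results are the following.

- SMFT has a deterministic polynomial-time $(\Delta+2\sqrt{2\Delta}+2)$-approximation (Theorem III.4). With its parameter tuned, the algorithm beats $2\Delta+2$ for every $\Delta\ge1$ except $\Delta=3$, where it ties.
- SMFT has a deterministic $(\ln\ln L+O(1))$-approximation running in time $n^{O(L)}$ (Theorem III.1). Along the way we show that CAA itself has ratio $O(\log L)$ (Lemma II.2).
- For every $\epsilon>0$, ratio $\Delta-1-\epsilon$ is NP-hard for each fixed $\Delta\ge3$, and ratio $(1-\epsilon)\ln\ln L$ is NP-hard for each fixed $L\ge L_0(\epsilon)$. Unit weights suffice (Theorems IV.2 and IV.4).

In short, SMFT behaves like SET COVER with frequency $\Delta$ and set size about $\log L$. We do not determine the lower-order terms of either threshold.

Section II shows how to view a solution as a facility location plan whose facilities are paths. Section III derives both algorithms from this view. Section IV contains the hardness results.

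## II. SPINES AND TEETH

Fix a total order $\prec$ on $T$ such that $l_s<l_t$ implies $s\prec t$. For $t\ne r$, let $d_t$ be the weight of a lightest $t$-arm.

In Sections II and III we subdivide each edge $tv$ with $t\in T$ and $v\in S$ by a new Steiner node $p$, called a *port* of $t$. We set $w(tp)=0$ and $w(pv)=w(tv)$. This gives an equivalent instance with the same values $d_t$, in which each terminal has at most $\Delta$ ports. The symbol $L$ still refers to the original graph, so an arm now has at most $L+1$ Steiner nodes.

A *spine* is a path with at least one edge that ends at a terminal, its *owner*, and whose other nodes are all Steiner nodes. A terminal $t$ *may use* a spine if the owner precedes $t$. A *tooth* from $t$ to a spine is a path from $t$, through Steiner nodes, to a Steiner node of the spine. If $t$ may use the spine, then the tooth and the spine together contain a $t$-arm.

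A *plan* consists of a family of spines and a decision for each $t\ne r$. Either $t$ is *direct*, or it is a *client* of one spine that it may use, with a specified tooth. Write $B$ for the total weight of the spines, $C$ for the total weight of the teeth, and $D$ for the sum of $d_t$ over direct terminals.

**Lemma II.1.** *There is a plan whose spines have at most $L+1$ Steiner nodes each, and which satisfies*
$$\alpha B+\beta C+D\le(\alpha+\beta)\,\mathrm{OPT}\qquad\text{for all }\alpha,\beta\ge1.$$

*Proof:* By [2, Lemma III.1], some optimal solution splits into edge-disjoint trees whose leaves are terminals and whose internal nodes are Steiner nodes, in such a way that each $t\ne r$ has a $t$-arm inside one of the trees. Call one such tree the *home* of $t$. We treat each tree $F$ separately, and make decisions only for the terminals whose home is $F$.

If $F$ is a single edge, make these terminals direct. They contribute at most $2w(F)\le(\alpha+\beta)w(F)$.

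Otherwise, let $t_1\prec\dots\prec t_k$ be the leaves of $F$. Let $Q_2$ be the path from $t_2$ to $t_1$. For $j\ge3$, let $Q_j$ be the path from $t_j$ to the first node $v_j$ that it meets in $Q_2\cup\dots\cup Q_{j-1}$. These paths partition the edges of $F$, and each $v_j$ is a Steiner node.

The spines are $Q_2-t_2$, owned by $t_1$, and $Q_j$ for $j\geq3$, owned by $t_j$. Each is part of an arm, and their total weight is at most $w(F)$. The decisions are as follows.

- For $j\ge3$, the terminal $t_j$ uses the spine of a path $Q_i$ with $i<j$ that contains $v_j$. Its tooth is $Q_j$.
- The terminal $t_2$ uses $Q_2-t_2$. Its tooth is the zero-weight edge to its port.
- If $F$ is the home of $t_1$, then $l_{t_2}=l_{t_1}$, so $Q_2$ is a $t_1$-arm. We make $t_1$ direct, with $d_{t_1}\le w(Q_2)$.

Thus $F$ contributes at most $w(F)$ to $B$ and at most $w(F)$ to $C+D$. ∎

The next lemma uses a halving argument like the one behind the $2\log_2 n$ bound of [2], applied to one spine at a time. Put $\ell=\lceil\log_2(L+1)\rceil$.

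**Lemma II.2.** *We have $\sum_{t\ne r}d_t\le(2\ell+4)\,\mathrm{OPT}$. In particular, CAA has ratio at most $2\ell+4$.*

*Proof:* Take the plan of Lemma II.1 and a spine $P$ in it. Let $C_P$ be the total weight of the teeth of its clients.

Among the clients whose teeth end at the same node, each one except the earliest can reach its predecessor along their two teeth. So the values $d_t$ of these clients sum to at most $2C_P$. Remove them, leaving at most one client per node.

Number the Steiner nodes of $P$ consecutively from $0$. For $i=1,\dots,\ell$, cut them into blocks of $2^i$ consecutive numbers. If both halves of a block still hold a client, remove the later client. It can reach the earlier one along their two teeth and a subpath of the block. The clients removed in one round therefore have total $d_t$ at most $w(P)+C_P$.

At most one client survives all rounds, and it reaches the owner at cost at most $w(P)+C_P$. Summing over spines,
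$$\sum_{t\neq r} d_t\le(\ell+1)B+(\ell+3)C+D\le(2\ell+4)\,\mathrm{OPT}.$$

Finally, CAA computes a feasible family of arms whose weights have the least possible sum. That sum is at most $\sum_t d_t$. ∎

## III. APPROXIMATION ALGORITHMS

Lemma II.1 pays for an edge up to twice, once in a spine and once in a tooth. Both algorithms therefore put their large factor on the spines alone.

### A. A $(\ln\ln L+O(1))$-Approximation Algorithm

We apply the usual randomized rounding for covering problems, but stop early and let the unserved terminals buy their own arms.

**Theorem III.1.** *Let $\lambda=\lceil\ln(2\ell+4)\rceil$. SMFT has a deterministic algorithm with ratio $\lambda+2=\ln\ln L+O(1)$, whose running time is $n^{O(L)}$ times a polynomial in the input size.*

*Proof:* List all spines with at most $L+1$ Steiner nodes. Introduce a variable $z_{t,P}$ whenever $t$ may use $P$ and has a tooth to it, and let $c_{t,P}$ be the weight of a lightest such tooth. Solve the linear program
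$$\min\ \lambda\sum_P w(P)x_P+\sum_{t,P}c_{t,P}z_{t,P}+\sum_t d_ty_t$$
subject to $y_t+\sum_Pz_{t,P}=1$ for $t\neq r$, $z_{t,P}\le x_P$, and non-negativity. By Lemma II.1, its value is at most $(\lambda+1)\mathrm{OPT}$.

Buy each spine independently with probability $\min\{1,\lambda x_P\}$. Each terminal $t\neq r$ then buys the cheaper of a lightest $t$-arm and a lightest tooth to a bought spine that it may use. The result is feasible.

Fix $t$. For $0\le\theta<d_t$, let $Z(\theta)\in[0,1]$ be the sum of $z_{t,P}$ over the spines with $c_{t,P}\le\theta$. By convexity, the probability that $t$ pays more than $\theta$ is at most
$$e^{-\lambda Z(\theta)}\le1-Z(\theta)+e^{-\lambda}.$$
Integrating over $\theta$, the expected payment of $t$ is at most $\sum_Pc_{t,P}z_{t,P}+d_ty_t+e^{-\lambda}d_t$.

By Lemma II.2, the terms $e^{-\lambda}d_t$ sum to at most OPT. So the expected total cost is at most $(\lambda+2)\mathrm{OPT}$. The expected payments can be computed exactly after fixing any of the random choices, so the method of conditional expectations removes the randomness. ∎

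### B. A $(\Delta+O(\sqrt\Delta))$-Approximation Algorithm

Assume $\Delta\ge1$; the case $\Delta=0$ is solved exactly in [2]. A natural approach is to keep one port per terminal by thresholding an LP, and then to round a Steiner forest relaxation. The first step loses $\Delta$ and the second loses $2$, as in Slavík's algorithm for group Steiner tree [7]. We avoid the second loss on the spines by using the fact that they do not branch.

Fix a rational $a\ge1$, and put
$$\rho=\Delta-1+a,\qquad\beta=2\rho/a.$$

*1) The Linear Program:* For a terminal $s$, let $H_s$ be the weighted digraph on $S\cup\{s\}$ that has both orientations of every edge of $G[S]$ and an arc from each port of $s$ to $s$. Let $\delta$ denote distance in $G[S]$. For a vector $x$ on arcs, let $\partial x(v)$ be its total on the arcs leaving $v$ minus its total on the arcs entering $v$.

The LP has the following non-negative variables:

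- a vector $x^s$ on the arcs of $H_s$, for each terminal $s$;
- a number $y_t$ for each $t\ne r$;
- a vector $\psi^{p,s}$ on the arcs of $H_s$ and numbers $z_{p,s,v}$, for each port $p$ of a terminal $t\ne r$, each $s\prec t$, and each $v\in S$.

We fix $z_{p,s,v}=0$, and omit its cost, when $\delta(p,v)=\infty$. The program is
$$\min\ \rho\sum_s w\cdot x^s+\beta\sum_{p,s,v}\delta(p,v)z_{p,s,v}+\sum_td_ty_t\tag{1}$$
subject to
$$\partial x^s(v)\ge0,\qquad\psi^{p,s}\le x^s,\qquad\partial\psi^{p,s}(v)=z_{p,s,v}\qquad(v\in S),$$
$$y_t+\sum_{p\text{ port of }t}\ \sum_{s,v}z_{p,s,v}=1\qquad(t\ne r).$$

Every plan gives a solution. Let $x^s$ be the sum of the spines owned by $s$, each directed toward $s$. If the tooth of a client leaves through port $p$ and ends at node $v$ on a spine of $s$, set $z_{p,s,v}=1$ and let $\psi^{p,s}$ be the part of that spine from $v$ onward. Set $y_t=1$ for direct terminals. By Lemma II.1, the value of (1) is at most $(\rho+\beta)\mathrm{OPT}$.

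*2) A Packing Lemma:* We need the following splitting-off theorem.

**Theorem III.2** (Frank [8], Jackson [9])**.** *Let $v$ be a node of a loopless Eulerian directed multigraph. The arcs entering $v$ can be paired with the arcs leaving $v$ so that replacing each pair $uv,vu'$ by an arc $uu'$ preserves the maximum flow between every ordered pair of nodes other than $v$.*

Such a pairing can be found in polynomial time, even with multiplicities written in binary. Go through the pairs $(u,u')$ once, and use binary search to split as many copies as possible while preserving all these flows. Splitting never increases a flow, so an exhausted pair stays exhausted. By the theorem, no arc is left at $v$ in the end.

The next lemma is a variant of the arborescence packing theorem of Bang-Jensen, Frank and Jackson [10], which is the case where all $X_v$ are empty. The proof follows the splitting-off induction used for that theorem and for its weighted version by Post and Swamy [11]. We call the elements of $[M]=\{1,\dots,M\}$ *colors*. Each color will be one candidate solution, and $X_v$ will be the set of solutions in which $v$ is already served.

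**Lemma III.3.** *Let $H$ be a digraph on $N\cup\{s\}$ with non-negative integer capacities $c$, with no loops and no arc leaving $s$, and with $\partial c(v)\ge0$ for all $v\in N$. Let $\kappa(v)$ be the maximum flow from $v$ to $s$. Let sets $X_v\subseteq[M]$ be given for $v\in N$, and put $Y_s=[M]$.*

*Then there are sets $Y_v$ with $X_v\subseteq Y_v\subseteq[M]$, and for each $i\in Y_v-X_v$ an arc $vu$ with $i\in Y_u$, called the pointer of $v$ in color $i$, such that:*

(i) *the pointers of each color form no cycle;*

(ii) *each arc $e$ is a pointer in at most $c(e)$ colors;*

(iii) *$|Y_v|\ge b_v:=\min\{M,|X_v|+\kappa(v)\}$ for all $v\in N$.*

*Proof:* We induct on $|N|$; the case $N=\emptyset$ is trivial. Missing arcs are treated as having capacity zero. Choose $v\in N$ with the least $b_v$.

Add arcs leaving $s$ to make $H$ Eulerian, apply Theorem III.2 at $v$, and then delete all loops and all arcs leaving $s$. This yields capacities $c+g$ on $H-v$ that satisfy the hypothesis and leave every $\kappa(u)$ unchanged. Moreover,
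$$\sum_{u'}g(uu')\le c(uv),\qquad\sum_ug(uu')\le c(vu').\tag{2}$$
Apply the induction hypothesis to this smaller digraph. On each arc $uu'$, mark at most $g(uu')$ of its pointers so that at most $c(uu')$ stay unmarked.

Start with $Y_v=X_v$, and consider each color $i$ that has a marked pointer. By (i), there is a marked pointer $uu'$ of color $i$ such that following color $i$ from $u'$ meets no marked pointer. If $i\notin X_v$, add $i$ to $Y_v$ with pointer $vu'$. In either case, redirect all marked pointers of color $i$ to $v$.

A new cycle would have to leave $v$ through $u'$, but the path from $u'$ is unchanged and avoids $v$. So (i) holds, and (ii) follows from (2).

Suppose that $|Y_v|<b_v$. The number of pointers leaving $v$ is $|Y_v|-|X_v|<\kappa(v)$, so some arc $vu$ has spare capacity. By the choice of $v$ we have $|Y_u|\ge b_v$, and hence $|Y_u-Y_v|\ge b_v-|Y_v|$. Add colors from $Y_u-Y_v$ to $Y_v$, with pointer $vu$, until the arc is full or $|Y_v|=b_v$. No pointer in these colors enters $v$, so no cycle arises. Repeating with other arcs gives (iii). ∎

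The construction is efficient even when $M$ is exponentially large. Keep $[M]$ partitioned into intervals whose colors are all treated alike. Marking an arc or filling an arc selects the first few colors of some set, which cuts at most one interval. One application of the lemma thus creates $O(|N|^3)$ new intervals.

*3) Rounding and the Approximation Ratio:* Take an optimal solution of (1). For a port $p$, put
$$z(p)=\sum_{s,v}z_{p,s,v},\qquad C(p)=\sum_{s,v}\delta(p,v)z_{p,s,v}.$$
Let $T'$ be the set of terminals $t\ne r$ with $y_t<1$.

For $t\in T'$, call a port $p$ of $t$ *heavy* if $z(p)\ge(1-y_t)/\rho$. Since $\rho\ge\Delta$, some port is heavy. So at most $\Delta-1$ ports are not, and the heavy ports have total $z(p)$ at least $a(1-y_t)/\rho$.

Let $p_t$ be a heavy port minimizing $C(p)/z(p)$, and let $\sigma_t=(1-y_t)/z(p_t)$. Averaging over the heavy ports gives
$$\sigma_t\le\rho,\qquad\sigma_tC(p_t)\le\frac\rho a\sum_{p\text{ port of }t}C(p).\tag{3}$$

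For each terminal $s$, build a capacitated digraph $H_s^+$. Start from $H_s$ with capacities $\rho x^s$. For each $t\in T'$ with $s\prec t$, add a new node $\hat t$. Whenever $z_{p_t,s,v}>0$, add arcs $\hat tv$ and $v\hat t$, each of capacity $\sigma_tz_{p_t,s,v}$. Both arcs stand for a shortest path in $G[S]$ between $p_t$ and $v$.

Multiply the capacities of all these digraphs by one common denominator $M$. The new arcs come in opposite pairs, so each $H_s^+$ satisfies the hypothesis of Lemma III.3. The algorithm is shown in Fig. 1.

> **Algorithm SPINE-ROUND**
>
> 1. Solve (1), choose the ports $p_t$, and build the digraphs $H_s^+$.
> 2. For each color $i$, let $A_i$ be the set of zero-weight edges between terminals and their ports. Set $K_t=\emptyset$ for all $t\ne r$.
> 3. For each terminal $s$, in the order $\prec$:
>    - Apply Lemma III.3 to $H_s^+$, with $X_{\hat t}=K_t$ and with $X_v=\emptyset$ for $v\in S$.
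>    - For each pointer of color $i$, add to $A_i$ the edge or path that it stands for.
>    - Set $K_t=Y_{\hat t}$ for each node $\hat t$ of $H_s^+$.
> 4. For each $t\ne r$ and each color $i\notin K_t$, add a lightest $t$-arm to $A_i$.
> 5. Return a lightest $A_i$.

Fig. 1. The rounding algorithm. Colors are handled in intervals.

**Theorem III.4.** *For every $\Delta\ge1$ and every rational $a\ge1$, SPINE-ROUND runs in polynomial time and has approximation ratio*
$$\Delta+1+a+\frac{2(\Delta-1)}a.$$
*For $a=\lceil\sqrt{2\Delta}\,\rceil$, this is at most $\Delta+2\sqrt{2\Delta}+2$.*

*Proof:* The LP has polynomial size, $\log M$ is polynomial, and polynomially many intervals of colors are created. This gives the running time.

**Claim:** After $s$ has been processed, the following holds for every $t$ and every $i\in K_t$. The set $A_i$ contains a walk from $p_t$, through Steiner nodes, to a terminal $s'$ with $s'\prec t$ and $s'\preceq s$.

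Only colors that enter $K_t$ while $s$ is processed need checking, and in that case $s\prec t$. Follow the pointers of color $i$ from $\hat t$. They trace a walk in $A_i$ whose internal nodes are Steiner nodes, because a visit to $\hat u$ is a visit to the port $p_u$ and not to $u$.

By (i), the pointers end either at $s$, in which case we are done, or at a node $\hat u$ for which $i$ was already in $K_u$. In the second case, the claim for an earlier stage extends the walk to a terminal $s'\prec s\prec t$. This proves the claim. Together with step 4, it shows that every $A_i$ is feasible.

Next we bound the cost of step 4. For $t\in T'$ and $s\prec t$, (3) gives $\sigma_t\psi^{p_t,s}\le\rho x^s$. Hence, in $H_s^+$,
$$\kappa(\hat t)\ge M\sigma_t\sum_vz_{p_t,s,v}.$$
Applying (iii) at every stage, we end with $|K_t|\ge M\sigma_tz(p_t)=M(1-y_t)$. So step 4 buys the arm of $t$ in at most a fraction $y_t$ of the colors. This is trivially true for $t\notin T'$ as well.

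By (ii), the average weight of the sets $A_i$ is at most
$$\rho\sum_sw\cdot x^s+2\sum_{t\in T'}\sigma_tC(p_t)+\sum_td_ty_t.$$
By (3), this is at most the value of (1), and hence at most $(\rho+\beta)\mathrm{OPT}$. Finally, $\rho+\beta=\Delta+1+a+2(\Delta-1)/a$. ∎

The choice $a=2$ gives exactly the ratio $2\Delta+2$ of [2]. It is the best choice only when $\Delta=3$.

## IV. HARDNESS OF APPROXIMATING SMFT

A *$(b,f)$-system* is a SET COVER instance $(U,\mathcal Z)$ with $U\ne\emptyset$, in which each set has at most $b$ elements and each element lies in at least one and at most $f$ sets. We discard empty sets, and write $\tau$ for the size of a smallest cover.

Our reduction turns sets into paths and places different classes of elements at different scales along them. This layout comes from the hardness proof of Chuzhoy, Gupta, Naor and Sinha [5] for priority Steiner tree. We show that for SMFT it can be made almost lossless, with $f$ becoming the Steiner degree.

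**Lemma IV.1.** *Fix $b$, $f$ and $\epsilon\in(0,1/2)$. There is an integer $W$ with $\log W=O(bf\log(bf/\epsilon))$ for which the following holds. Every $(b,f)$-system can be transformed in polynomial time into a unit-weight SMFT instance with $\Delta\le f$, $L\le W+2$, and*
$$(1-\epsilon)W\tau\le\mathrm{OPT}\le(1+\epsilon)W\tau.$$

*Proof:* Each element shares a set with at most $f(b-1)$ others. So we can greedily divide $U$ into classes $1,\dots,bf$ such that no set has two elements of one class. Put
$$K=\lceil\log_2(b/\epsilon)\rceil,\qquad J=bfK,\qquad q=\lceil4bf/\epsilon\rceil,\qquad W=q2^J.$$
An integer $0<i<2^J$ has *rank* $j$ if it is an odd multiple of $2^{J-j}$. An element of class $c$ *holds* the ranks $(c-1)K+1,\dots,cK$.

The instance consists of the root $r$ and the following parts.

- For each set $Z$, there is a path $R_Z$ of Steiner nodes with $W$ edges. Its node at distance $qi$ from the start is called *station* $i$, for $0\le i\le2^J$.
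- For each set $Z$, there are two children of $r$ joined by a non-tree edge. One is adjacent to station $0$ of $R_Z$, and the other to station $2^J$.
- There is a tree path $g_1,\dots,g_J$, where $g_1$ is one of the children of $r$. Each $g_j$ with $j\ge2$ has a non-tree edge to $r$.
- For each element $e$ and each $i$ whose rank $j$ is held by $e$, there is a terminal $t_{e,i}$. It is a child of $g_j$, so its level is $j+1$. It is adjacent to station $i$ of every $R_Z$ with $e\in Z$.

Clearly $\Delta\le f$ and $L\le W+2$. By the choice of the classes, each station is adjacent to at most one terminal.

For the upper bound, buy the paths $R_Z$ of a smallest cover, and join each $t_{e,i}$ to one bought path. For every set, buy the edge between its two children of $r$ and the edge from station $0$ to its terminal. Also buy the edges $g_jr$ for $j\ge2$. Every terminal other than $r$ now has the required arm. Since $|U|\le b\tau$ and $|\mathcal Z|\le f|U|$, the number of bought edges outside the paths is at most
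$$|U|2^J+2|\mathcal Z|+J\le4bf\,2^J\tau\le\epsilon W\tau.$$

For the lower bound, let $A$ be feasible. For a *position* $h\in[W]$, let $\mathcal Z_h$ consist of the sets $Z$ such that the $h$-th edge of $R_Z$ is in $A$. Say that $h$ *misses* $e$ if no set of $\mathcal Z_h$ contains $e$. For $0\le j\le J$, cut $[W]$ into $2^j$ equal intervals, called *$j$-blocks*.

Fix an element $e$, a rank $j$ that it holds, and a $(j-1)$-block. The station $i$ in the middle of this block has rank $j$. All other stations strictly inside the block have larger rank, so their terminals are deeper than $t_{e,i}$. A $t_{e,i}$-arm must therefore run along some $R_Z$ with $e\in Z$, from station $i$ at least as far as one end of the block. Hence one half of the block has no position that misses $e$.

Let $\theta_j$ be the fraction of $j$-blocks that contain a position missing $e$. We always have $\theta_j\le\theta_{j-1}$, and we have just shown that $\theta_j\le\theta_{j-1}/2$ when $e$ holds $j$. So at most a fraction $\theta_J\le2^{-K}\le\epsilon/b$ of the positions miss $e$.

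For every $h$, we can complete $\mathcal Z_h$ to a cover by adding one set per missed element. Averaging over $h$ gives
$$\tau\le|A|/W+\epsilon|U|/b\le|A|/W+\epsilon\tau,$$
so $|A|\ge(1-\epsilon)W\tau$. ∎

**Theorem IV.2.** *For every fixed integer $\Delta\ge3$ and every $\epsilon\in(0,1)$, it is NP-hard to approximate SMFT within $\Delta-1-\epsilon$ on instances of Steiner degree at most $\Delta$. This holds with unit weights and with $L$ bounded by a function of $\Delta$ and $\epsilon$.*

*Proof:* Dinur, Guruswami, Khot and Regev [12] proved that, for every small $\eta>0$, it is NP-hard to distinguish two kinds of $\Delta$-uniform hypergraphs. In the first kind, a fraction $(1+\eta)/(\Delta-1)$ of the vertices forms a vertex cover. In the second, every vertex cover needs a fraction $1-\eta$. This remains true when vertex degrees are at most a constant $b=b(\Delta,\eta)$; see [13, Theorem 5 and Appendix B.2].

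With hyperedges as elements and vertices as sets, such a hypergraph is a $(b,\Delta)$-system. Lemma IV.1 with accuracy $\eta$ gives a gap of $(\Delta-1)(1-\eta)^2/(1+\eta)^2$. This exceeds $\Delta-1-\epsilon$ for small $\eta$. ∎

For the parameter $L$ we need hard systems in which the product $bf$ is small. The next lemma is Feige's reduction [14] run with constant parameters, as in Trevisan [15]. We include a proof because we need to bound the frequency as well as the set size.

**Lemma IV.3.** *For every integer $k\ge2$ there is a constant $c$ such that the following holds for every sufficiently large fixed integer $m$. For some $b,f$ with $bf\le m(\ln m)^c$, it is NP-hard, given a $(b,f)$-system and a number $\tau_0$, to distinguish $\tau\le\tau_0$ from $\tau>(1-1/k)^3\tau_0\ln m$.*

*Proof:* We use the following consequence of the hardness of MAX-E3SAT(5) [14] and the parallel repetition theorem [16]. A *label cover* instance with parameter $u$ is a bipartite graph on $(X,Y)$ with left degrees $3^u$ and right degrees $5^u$, together with a map $\pi_{xy}:[7^u]\to[2^u]$ for each edge. A labeling satisfies the edge $xy$ if $\pi_{xy}$ sends the label of $x$ to the label of $y$. There is a $\gamma>0$ such that, for every fixed $u$, it is NP-hard to distinguish fully satisfiable instances from those in which at most a fraction $2^{-\gamma u}$ of the edges can be satisfied.

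Put $\mu=(k-1)(1-1/k)\ln m$, and let $u$ be the least integer with $2^{-\gamma u}<1/(k^3\mu^2)$. Then $2^u=(\ln m)^{O(1)}$.

We first choose maps $h_\zeta:[m]\to[k]$, for $\zeta\in[2^u]$, such that no family of at most $\mu$ parts $h_\zeta^{-1}(i)$ with distinct indices $\zeta$ covers $[m]$. For random maps, a fixed family misses a given point with probability at least $(1-1/k)^\mu\ge m^{-(1-1/k)}$. So it covers $[m]$ with probability at most $\exp(-m^{1/k})$. There are at most $(k+1)^{2^u}$ families, so suitable maps exist for large $m$. They have constant size.

The elements of our system are the tuples $(y,x_1,\dots,x_k,\omega)$, where $x_1,\dots,x_k$ are neighbors of $y$, not necessarily distinct, and $\omega\in[m]$. For each $x\in X$ and each label $\xi$ there is a set $Z_{x,\xi}$. It contains such a tuple if, for some $i$,
$$x_i=x\quad\text{and}\quad h_{\pi_{xy}(\xi)}(\omega)=i.$$
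We can take $b=m\,3^u5^{uk}$ and $f=k\,7^u$, which gives the required bound on $bf$. Put $\tau_0=|X|$.

If a labeling satisfies all edges, then the sets given by its labels on $X$ form a cover. Hence $\tau\le\tau_0$.

Conversely, suppose that some cover has size at most $(1-1/k)^3\tau_0\ln m=(1-1/k)\mu|X|/k$. Let $\Lambda_x$ be the set of labels $\xi$ with $Z_{x,\xi}$ in the cover. Pick a random $y$ and $k$ independent random neighbors $x_1,\dots,x_k$. Each $x_i$ is uniform on $X$. By Markov's inequality, $\sum_i|\Lambda_{x_i}|\le\mu$ with probability at least $1/k$.

In that event, $[m]$ is covered by the at most $\mu$ parts $h^{-1}_{\pi_{x_iy}(\xi)}(i)$ with $\xi\in\Lambda_{x_i}$. By the choice of the maps, there are $i\ne j$ such that $\Lambda_{x_i}$ and $\Lambda_{x_j}$ contain labels with the same projection to $y$. So, for some fixed pair $i\ne j$, with probability at least $1/k^3$ both lists have size at most $\mu$ and contain such labels.

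Now give each $x$ a random label from $\Lambda_x$. Let each $y$ choose a random neighbor $x'$ and take the projection of a fresh random label from $\Lambda_{x'}$. Use an arbitrary label whenever a list is empty. The expected fraction of satisfied edges is at least $1/(k^3\mu^2)>2^{-\gamma u}$. So the label cover instance is not of the second kind. ∎

**Theorem IV.4.** *For every $\epsilon\in(0,1)$ there is an $L_0$ such that, for every fixed $L\ge L_0$, it is NP-hard to approximate SMFT within $(1-\epsilon)\ln\ln L$ on unit-weight instances whose arms have at most $L$ edges.*

*Proof:* Fix a large integer $k$, and put $m=\lceil(\ln L)^{1-1/k}\rceil$. Apply Lemma IV.1 with accuracy $1/k$ to the systems of Lemma IV.3. Then
$$\log W\le m(\ln m)^{O(1)}=o(\ln L),$$
so $W+2\le L$ once $L$ is large. The resulting gap is at least
$$\frac{1-1/k}{1+1/k}\,(1-1/k)^3\ln m\ \ge\ \frac{(1-1/k)^5}{1+1/k}\,\ln\ln L.$$
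This exceeds $(1-\epsilon)\ln\ln L$ when $k$ is large enough in terms of $\epsilon$. ∎
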